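# The Number of Inspections Needed to Repair an Infeasible Linear Program

Claude

*Autonomous unpublished manuscript*

Software can isolate a minimal infeasible set of constraints in a linear program, but it cannot tell which member of the set is wrong. That takes an inspection by the modeller. We ask how many inspections are needed to restore feasibility when a model in $n$ variables has $k\le n$ erroneous inequalities, each of which is repaired by deleting or weakening it. Inspecting one minimal infeasible set after another guarantees $(n+1)k$. We show that the worst-case answer is $n\sqrt k$, up to powers of $\log n$. A randomized filtering algorithm makes $O(n\sqrt k\log^5 n)$ inspections on average, whatever the number of constraints and the size of the coefficients. On certain models of polynomial size, every algorithm needs $\Omega(n\sqrt k/\log^2 n)$. If a repair may substitute an arbitrary inequality, the worst case rises to order $nk$. Only inspections are counted: the algorithm as given uses exponential computing time.

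*Subject classifications:* Programming: linear: theory. Diagnosis of infeasibility; query complexity.

---

Chinneck and Dravnieks[6] developed their deletion, elastic and sensitivity filters in order to save the modeller's time. The filters reduce a large infeasible *LP* to an irreducibly inconsistent system (*IIS*), and the modeller then checks its members against the real problem. Their paper asks how useful a very large *IIS* can be, and what further diagnostic tools might be needed.

This article studies the cost of that checking. An *IIS* can have $n+1$ members, and repairing one error may merely expose the next. With $k$ errors, the cycle of isolation, inspection and repair is guaranteed to finish within $(n+1)k$ inspections. It is natural to suppose that each error has to be paid for separately. We show that, for $k\le n$ and for repairs which relax the model, a factor of about $\sqrt k$ can be saved, and no more.

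Gleeson and Ryan[11] identify the *IIS*s with the vertices of a polyhedron. Amaldi, Pfetsch and Trotter[2] show that a smallest *IIS* is hard to find. Roodman[17] computes small adjustments of the right hand sides, and Parker and Ryan[16] find a cheapest set of constraints whose removal gives feasibility. These methods work from the model alone, so the constraints they select need not be the mistaken ones. Greenberg[13] stresses the difference between isolating an infeasibility and diagnosing it.

De Kleer and Williams[9] choose measurements one at a time in order to locate multiple faults, and Shchekotykhin, Schmitz and Jannach[19] do so from a small number of minimal conflicts. Their systems are not assumed to be linear. At that level of generality order $nk$ cannot be improved, since there may be $k$ unrelated conflicts of size $n+1$.

The closest bounds come from the theory of solving an *LP* while seeing few of its constraints. Clarkson's algorithm[7] bounds the number of constraints used by a polynomial in $n$ and $\log m$, where $m$ is the total number. Braverman, Kol, Moran and Saxena[5] show that two parties holding subsets of a known list can decide their joint feasibility with $O(n^2\log n\log m)$ bits. A standard halving argument gives the corresponding bound of $k+O(n^2\log m)$ inspections when errors are deleted. For $k\le n$ this is no better than $(n+1)k$, and we know of no earlier improvement for general coefficients. Bei, Chen and Zhang[4] treat a different problem, in which the coefficients themselves are hidden.

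Our algorithm combines two routines. *Batch filtering* takes up to $\sqrt n$ *IIS*s and finds errors in half of them, for about the worst-case price of inspecting one. *Cover filtering* is used when the *IIS*s overlap too heavily to form a useful batch, and adapts the counting argument behind the elastic filter of [6].

We begin with definitions and the main theorem. The two routines and the integrated algorithm come next, followed by the examples which give the lower bounds.

## 1. Errors, Inspections and Repairs

A *model* is a finite list of inequalities $a_h\cdot x\le b_h$ in $n\ge2$ real variables. Bounds on the variables belong to the list, and an equation counts as two inequalities. An *IIS* is a minimal infeasible subset. The algorithm knows the whole list.

DEFINITION: The *errors* are a set $W$ of $k$ constraints. Each error has a *repair*, which is an inequality that replaces it. The model with all repairs made is feasible. The errors and repairs are fixed in advance and are unknown to the algorithm.

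DEFINITION: An *inspection* of a constraint reveals whether it is an error and, if so, repairs it. The algorithm must continue until the current model is feasible.

DEFINITION: A repair is *relaxing* if the new inequality is implied by the old one.

Deleting a constraint (replacing it by $0\le0$) and loosening a right hand side are both relaxing. Repairs are assumed to be relaxing everywhere except in Theorem 2(c) and Section 6.1.

THEOREM 1. *An IIS has at most $n+1$ members.*

*Proof.* This is Helly's theorem; see [6, Theorem 1]. ■

Every infeasible subset of the current model contains an unrepaired error. Together with Theorem 1, this gives the bound $(n+1)k$ for repairs of any kind. Our main result is the following.

THEOREM 2.

(a) *For relaxing repairs, a randomized algorithm which is not told $k$ always restores feasibility, and its expected number of inspections is*
$$O\big((n\sqrt k+k\sqrt n)\log^5 n\big).$$
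*For $k\le n$ this is $O(n\sqrt k\log^5n)$.*

(b) *For all sufficiently large $n$ and all $1\le k\le n$, there are a model with $n$ variables and polynomial encoding length, and a distribution on sets of at most $k$ errors repaired by deletion, for which every algorithm makes $\Omega(n\sqrt k/\log^2n)$ inspections in expectation.*

(c) *If repairs need not be relaxing, then for the same $n$ and $k$ there are a model and a distribution on sets of at most $k$ errors for which every algorithm makes $\Omega(nk)$ inspections in expectation.*

Part (a) is proved in Sections 2–5, and parts (b) and (c) in Section 6. The lower bounds allow randomization and unlimited computation.

## 2. Weighting a Batch of *IIS*s

Pieces of different *IIS*s can be assembled into a new infeasible set, as in Bárány's colourful Carathéodory theorem.[3] We need such a set to change little when one of the *IIS*s is withdrawn. We obtain it by sampling according to $\ell_1$ Lewis weights.

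The fixed point iteration below and its monotonicity follow Cohen and Peng.[8] Rescaling to equalize weights is in the spirit of Forster,[10] and the sampling of John decompositions goes back to Rudelson.[18] The slowly rising caps are borrowed from the density thresholds of Itai, Konheim and Rodeh.[14] We prove everything that we use from these sources.

Fix *IIS*s $J_1,\dots,J_T$, not necessarily disjoint or distinct, where $T\le\lceil\sqrt n\rceil$. Put $d=n+1$. By Farkas' lemma and minimality, $J_t$ has multipliers $y_{th}>0$ with $\sum_h y_{th}a_h=0$ and $\sum_h y_{th}b_h=-1$.

DEFINITION: *Block* $t$ has one *item* for each $h\in J_t$, with vector $y_{th}(a_h,-b_h)\in\mathbb R^d$, and one auxiliary item with vector $(0,-1)$.

Choose $B>0$ so that every feasible subset of $J_1\cup\dots\cup J_T$ has a solution with all $|x_i|\le B$. We add a block 0 of auxiliary items, with vectors
$$\rho(\pm \mathbf e_i,-B)\quad(i=1,\dots,n)\qquad\text{and}\qquad\rho(0,2nB).$$
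Here the $\mathbf e_i$ are the coordinate vectors, and $\rho>0$ is chosen later. The last item is called $e^*$.

Write $g_e$ for the vector of item $e$, and let $D\le(T+2)(n+2)$ be the number of items. All of the vectors are nonzero, those of each block sum to zero, and those of block 0 span $\mathbb R^d$. For a positive definite matrix $M$ put $\|g\|_M=(g^{\mathsf T}M^{-1}g)^{1/2}$.

DEFINITION: A *weighting* of a set of blocks which includes block 0 consists of scale factors $\lambda_t\in(0,1]$, with $\lambda_0=1$, and a positive definite $M$ such that
$$M=\sum_t\lambda_t\sum_{e\in\text{block }t}\frac{g_eg_e^{\mathsf T}}{\|g_e\|_M}.\tag{1}$$
The *weight* of an item $e$ in block $t$ is $w_e=\lambda_t\|g_e\|_M$. The *load* of a block is the sum of its weights. Items of absent blocks have weight zero.

The unit vectors $u_e=M^{-1/2}g_e/\|g_e\|_M$ then satisfy
$$\sum_e w_eu_e=0,\qquad \sum_e w_eu_eu_e^{\mathsf T}=I.\tag{2}$$
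In particular, $\sum_e w_e=d$ and each $w_e\le1$.

DEFINITION: A *removal sequence* $\sigma$ is a sequence of at most $\lceil T/2\rceil$ distinct blocks from $1,\dots,T$. It is *complete* if its length is $\lceil T/2\rceil$. A set $R$ of items is *$\sigma$-infeasible* if the constraints of its non-auxiliary items in unremoved blocks have no common solution.

### 2.1. Theorems and Discussion

LEMMA 3. *Let at most $D$ unit vectors with positive weights satisfy (2). Put*
$$r=\lceil\log_2 2d\rceil,\qquad\beta=35\ln(8rD^3),\qquad\Lambda=r\beta .$$
*Select each $e$ independently with probability at least $\min(1,\Lambda w_e)$. Then, with probability at least $1-1/(2D)$, no $z\neq0$ has $u_e\cdot z\le0$ for all selected $e$.*

*Proof.* Carry out $r$ independent rounds. In each round draw independent Poisson variables $N_e$ with means $\beta w_e$. An item is drawn at least once with probability $1-\exp(-\Lambda w_e)\le\min(1,\Lambda w_e)$, so it suffices to treat this sample.

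For a vector $v$ write $c(v)=\max_e|u_e\cdot v|$. A round transforms $v$ into
$$v'=v-\beta^{-1}\sum_eN_e\,\big(c(v)+u_e\cdot v\big)u_e .$$
By (2), $v'$ has mean zero. For a fixed item $f$, the number $u_f\cdot v'$ is a linear combination of the centred $N_e$. Its coefficients are at most $2c(v)/\beta$ in absolute value, and its variance is at most
$$\frac{4c(v)^2}{\beta}\sum_ew_e(u_e\cdot u_f)^2=\frac{4c(v)^2}{\beta}.$$
Bernstein's inequality gives $\Pr[\,|u_f\cdot v'|>c(v)/2\,]\le2\exp(-\beta/35)$.

Apply the $r$ rounds in succession to each of the starting vectors $\pm u_e$. Except with probability $4rD^2\exp(-\beta/35)=1/(2D)$, every one of them ends at a vector $v_r$ with $c(v_r)\le2^{-r}\le1/(2d)$.

Suppose that this happens, and that $u_e\cdot z\le0$ for all selected $e$. A round subtracts a nonnegative combination of selected vectors, so it does not decrease $v\cdot z$. Choose the starting vector whose inner product with $z$ is $c(z)$. Then
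$$c(z)\le v_r\cdot z=\sum_ew_e(u_e\cdot v_r)(u_e\cdot z)\le c(z)/2 .$$
Hence $c(z)=0$, and $z=0$ by (2). ■

In the next lemma, the limits on the loads do not apply to block 0.

LEMMA 4.

(i) *For any $\kappa>0$ there is a weighting of all of the blocks in which the loads are at most $\kappa$, and are equal to $\kappa$ wherever $\lambda_t<1$.*

(ii) *Take a weighting with weights $w'$ and loads at most $\kappa-\eta$, where $\eta>0$, and remove $j$ blocks other than block 0. The remaining blocks have a weighting with weights $w$ and loads at most $\kappa$, in which each block either keeps its scale factor and loses no weight on any item, or has load exactly $\kappa$. Moreover,*
$$\sum_e\max(w_e-w'_e,0)\le j\kappa(1+\kappa/\eta).$$

*Proof.* In (ii) let $\lambda'_t$ and $M'$ be the given weighting. In (i) put $\lambda'_t=1$. For the blocks that are present define $\lambda_0(M)=1$ and
$$\lambda_t(M)=\min\Big(\lambda'_t,\ \kappa\Big/\sum_{e\in\text{block }t}\|g_e\|_M\Big)\qquad(t\ge1).$$
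Let $F(M)$ be the right hand side of (1) with these scale factors. The map $F$ is continuous. It preserves the semidefinite order $\preceq$, because increasing $M$ decreases every $\|g_e\|_M$.

The matrix $F(\gamma I)$ lies between two fixed positive multiples of $\sqrt\gamma\,I$, the lower bound coming from block 0. Hence $F(\gamma I)\succeq\gamma I$ for small $\gamma$, and $F(\gamma I)\preceq\gamma I$ for large $\gamma$.

In (i) let $M'$ be a large multiple of $I$. In both cases we now have $F(M')\preceq M'$. The iterates of $F$ from $M'$ therefore decrease, and they stay above a small multiple of $I$. They converge to a positive definite fixed point $M\preceq M'$, which gives a weighting with loads at most $\kappa$.

If $\lambda_t(M)<\lambda'_t$, block $t$ has load exactly $\kappa$. This proves (i). In (ii), a block which keeps its scale factor loses no weight, since $M\preceq M'$.

Both weightings in (ii) have total weight $d$, so the remaining blocks gain a total load of at most $j\kappa$. None of them loses load, and each rescaled block gains at least $\eta$. Thus at most $j\kappa/\eta$ blocks are rescaled. Each of these contributes at most $\kappa$ to the sum in the lemma, and all of the others together contribute at most $j\kappa$. ■

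LEMMA 5. *There are a number $N=O(n\log^4n)$, with $N\ge n$, and probabilities $p^\sigma_e$ for every removal sequence $\sigma$ and item $e$, such that:*

(i) *extending $\sigma$ does not decrease any $p^\sigma_e$;*

(ii) *the sum $|p^\sigma|=\sum_ep^\sigma_e$ is at most $N$;*

(iii) *if $\sigma$ is incomplete, a set containing each item $e$ independently with probability $p^\sigma_e$ is $\sigma$-infeasible with probability at least $1-1/D$.*

*Proof.* Put $\kappa_0=4d/T$, $L=\lceil\log_22T\rceil$, $\eta=\kappa_0/L$ and $\rho=1/(4nB\Lambda D)$. We assign to each incomplete $\sigma$ a weighting of its unremoved blocks.

For the empty sequence use Lemma 4(i) with $\kappa_0$. If $\sigma$ has length $i\ge1$, let $j$ be the largest power of two dividing $i$. Apply Lemma 4(ii) to the weighting of the prefix of length $i-j$, removing the last $j$ blocks of $\sigma$ and taking
$$\kappa=\kappa_0+\eta\cdot(\text{number of ones in the binary expansion of }i).$$
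This exceeds the cap for the prefix by exactly $\eta$, and it is at most $2\kappa_0$.

Let $\bar w^\sigma_e$ be the largest weight of $e$ over the incomplete prefixes of $\sigma$, including $\sigma$ itself if it is incomplete. Put $p_e^\sigma=\min(1,\Lambda\bar w^\sigma_e)$. Property (i) is immediate.

Each $\bar w_e^\sigma$ is at most the initial weight of $e$ plus the sum of its increases in the applications of Lemma 4(ii) to these prefixes. The numbers $j$ for $i\le T/2$ sum to at most $LT/2$. Therefore
$$\sum_e\bar w_e^\sigma\le d+\frac{LT}{2}\cdot2\kappa_0(1+2L)\le13dL^2 .$$
Since $\Lambda=O(\log^2n)$, property (ii) holds with $N=13\Lambda dL^2$.

It remains to prove (iii). By induction using Lemma 4, a block with $\lambda_t<1$ always has load at least $\kappa_0$. There are thus at most $T/4$ such blocks, while at least $T/2$ of the blocks $1,\dots,T$ remain. Some remaining block $t\ge1$ therefore has $\lambda_t=1$. Its auxiliary item has weight at most 1, so $\|(0,1)\|_M\le1$. It follows that $e^*$ has weight at most $2nB\rho$ in every weighting, and is selected with probability at most $1/(2D)$.

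With probability at least $1-1/D$, then, $e^*$ is not selected and the conclusion of Lemma 3 holds for the weighting of $\sigma$. Suppose that the selected set were not $\sigma$-infeasible. Its constraints in unremoved blocks would have a solution $x$ with all $|x_i|\le B$. Then $g_e\cdot(x,1)\le0$ for every selected item of an unremoved block, including the auxiliary items. The vector $z=M^{1/2}(x,1)$ contradicts Lemma 3. ■

## 3. Batch Filtering

Batch filtering inspects an infeasible set drawn from several *IIS*s. That set must contain an error. A block containing the error is removed, and the inspected set is enlarged until its part in the other blocks is infeasible again.

Lemma 5 cannot be applied directly, because the block that is removed depends on the sample. We deal with this by planning against the worst sequence of removals. Let $V(\sigma,R)=0$ when $\sigma$ is complete. Otherwise let
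$$V(\sigma,R)=\min_{R'}\Big(|R'\setminus R|+\max_{t}V(\sigma t,R')\Big),\tag{3}$$
where $R'$ ranges over the $\sigma$-infeasible supersets of $R$, and $t$ over the unremoved blocks among $1,\dots,T$. The set of all items is always an eligible $R'$.

**The Batch Filtering Algorithm**

INPUT: *IIS*s $J_1,\dots,J_T$ of the current model, with $T\le\lceil\sqrt n\rceil$. All tests of infeasibility refer to these constraints as they stand on input.

1. Let $\sigma$ be the empty sequence and $R=\varnothing$.
2. WHILE $\sigma$ is incomplete DO:
   - 2.1 Replace $R$ by a set $R'$ attaining the minimum in (3).
   - 2.2 Inspect the constraints of $R$ which have not yet been inspected.
   - 2.3 Append to $\sigma$ an unremoved block which has an item in $R$ whose constraint was an unrepaired error on input.

OUTPUT: An error has been found in at least $\lceil T/2\rceil$ of the $T$ *IIS*s.

### 3.1. Theorems and Discussion

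THEOREM 6. *Batch filtering finds an error in at least half of the input IISs, using $O(n\log^4n)$ inspections.*

*Proof.* Step 2.3 is possible because $R$ is $\sigma$-infeasible. The number of inspections is at most $V(\varnothing,\varnothing)$, which we now bound.

Enlarging $R$ does not increase $V(\sigma,R)$. This follows by backward induction on $\sigma$, adding the extra items to an optimal $R'$. By (3), adding one item decreases $V(\sigma,R)$ by at most 1.

Take independent uniform variables $\xi_e\in[0,1]$, and put $R^\sigma=\{e:\xi_e\le p^\sigma_e\}$. Fix an incomplete $\sigma$ and write $Y_t=V(\sigma t,R^\sigma)$. Expose the membership of the items in $R^\sigma$ one at a time. The martingale difference of $Y_t$ at item $e$ has absolute value at most 1 and conditional variance at most $p^\sigma_e$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,
$$\mathrm E\exp\big(\theta(Y_t-\mathrm EY_t)\big)\le\exp(\theta^2N)\qquad(0\le\theta\le1).$$
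Sum over $t$ and apply Jensen's inequality with $\theta=\sqrt{(\ln T)/N}$. This gives
$$\mathrm E\max_tY_t\le\max_t\mathrm EY_t+2\sqrt{N\ln T},$$
which is also true when $T=1$.

If $R^\sigma$ is $\sigma$-infeasible, then $V(\sigma,R^\sigma)\le\max_tY_t$. The other case has probability at most $1/D$, and $V\le D$ always. Also $R^\sigma\subseteq R^{\sigma t}$, so
$$\mathrm EY_t\le \mathrm EV(\sigma t,R^{\sigma t})+|p^{\sigma t}|-|p^\sigma| .$$
Put $H(\sigma)=\mathrm EV(\sigma,R^\sigma)+|p^\sigma|$. We have shown that
$$H(\sigma)\le\max_tH(\sigma t)+1+2\sqrt{N\ln T}.$$
For complete $\sigma$ we have $H(\sigma)\le N$. Hence
$$V(\varnothing,\varnothing)\le H(\varnothing)\le N+T\big(1+2\sqrt{N\ln T}\big)=O(n\log^4n).\qquad■$$

The algorithm is deterministic. The weights and random samples serve only to show that (3) has a cheap solution.

## 4. Cover Filtering

Batch filtering gains little if the *IIS*s all contain the same error. Heavy overlap has its own advantage, however, because a few constraints then meet every *IIS*.

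Each iteration of the elastic filter of [6] enforces a new member of every *IIS*, so the size of an *IIS* limits the number of iterations. Cover filtering is a fractional version of this idea. Let $U$ be the set of uninspected constraints. Every *IIS* of the current model meets $U$, since it contains an unrepaired error.

DEFINITION: The *cover value* of an infeasible current model is
$$\tau=\min\Big\{\sum_{h\in U}z_h:\ z\ge0,\ \sum_{h\in J\cap U}z_h\ge1\text{ for every }\mathit{IIS}\ J\Big\}.\tag{4}$$

**The Cover Filtering Algorithm**

1. Solve (4).
2. Choose one $h\in U$ with probability $z_h/\tau$, and inspect it.

### 4.1. Theorems and Discussion

LEMMA 7. *Suppose that cover filtering is called only when $\tau\le T^*$, and that any other inspections may be made between the calls. The expected number of calls is $O(T^*(n+k))$.*

*Proof.* For each $W'\subseteq W$, consider the model in which exactly the errors $W'$ are unrepaired. If it is infeasible, fix one of its *IIS*s and let $J(W')$ be the set of indices of that *IIS*. Call such a $W'$ *live* as long as none of its members has been repaired. Define
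$$\Phi=\sum_{W'\text{ live}}2^{|J(W')\cap U|}.$$
Initially $\Phi\le2^{k+n+1}$, and $\Phi$ never increases. While the current model is infeasible, its own set of unrepaired errors is live, so $\Phi\ge1$.

Let $W'$ be live. Because repairs are relaxing, the current constraints indexed by $J(W')$ are at least as strong as those used to define it. They therefore contain a current *IIS*. By (4), a call inspects a member of $J(W')\cap U$ with probability at least $1/T^*$. The term of $W'$ is then halved or disappears.

Each call thus multiplies $\Phi$ by at most $1-1/(2T^*)$ in conditional expectation. The probability of more than $j$ calls is at most
$$\min\big(1,\ 2^{k+n+1}\exp(-j/(2T^*))\big).$$
Summing over $j$ proves the lemma. ■

Let $c$ be the least integer with $c!>\lceil\sqrt n\rceil(n+1)$, so that $c=O(\log n)$.

LEMMA 8. *If $T\le\lceil\sqrt n\rceil$ and $\tau>T$, there is a list of $T$ IISs in which each uninspected constraint occurs fewer than $c$ times.*

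*Proof.* Divide an optimal dual solution of (4) by $\tau$. The result is a distribution on *IIS*s under which each $h\in U$ occurs with probability $q_h\le1/T$. By Theorem 1, $\sum_hq_h\le n+1$. In $T$ independent draws, the expected number of members of $U$ which occur at least $c$ times is at most
$$\sum_h\frac{(Tq_h)^c}{c!}\le\frac{T(n+1)}{c!}<1.\qquad■$$

## 5. The Integrated Filtering Algorithm

The cover value decides which routine to use. The threshold grows with the number of errors found, so that $k$ need not be known.

**The Integrated Filtering Algorithm**

DEFINITION: $f$ is the number of errors found so far.

1. IF the current model is feasible THEN STOP.
2. Set $T=\lceil\sqrt{\min(f+1,n)}\,\rceil$ and calculate $\tau$.
3. IF $\tau\le T$ THEN cover filter once. ELSE batch filter a list of $T$ *IIS*s given by Lemma 8.
4. GO TO Step 1.

OUTPUT: A feasible model, in which only confirmed errors have been changed.

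### 5.1. Theorems and Discussion

*Proof of Theorem 2(a).* Each pass inspects a new constraint, so the algorithm terminates.

While the model is infeasible we have $f+1\le k$. Lemma 7 therefore applies with $T^*=\lceil\sqrt{\min(k,n)}\,\rceil$, and cover filtering makes $O(n\sqrt k+k\sqrt n)$ inspections in expectation.

By Theorem 6 and Lemma 8, each batch finds at least $T/(2c)$ new errors. The number of batches which start with $2^i\le f+1<2^{i+1}$ is thus at most
$$1+\frac{2c\,2^i}{\sqrt{\min(2^i,n)}} .$$
Summing over $2^i\le k$ gives $O\big(c(\sqrt k+k/\sqrt n)\big)$ batches. Each costs $O(n\log^4n)$ inspections. ■

### 5.2. Time Complexity

For rational data every step is a finite computation. However, (3) is a dynamic program over sets of items, and (4) has a row for each *IIS*. Direct implementations take exponential time. Theorem 2(a) bounds the work of the modeller, and we make no claim of computational efficiency.

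## 6. Examples Requiring Many Inspections

The examples have $T$ *stages*, each of which forces the inspection of nearly $n$ constraints. The stages must share their variables, since there are only $n$ in all. We arrange this by grouping the variables in threes as the coefficients of quadratic polynomials. Stage $t$ tests the values of these polynomials at $t$.

Define
$$\phi_t(\theta)=4^{-t}\big(1-(\theta-t)^2\big),\qquad t=1,\dots,T.$$
Then $\phi_t(t)=4^{-t}$, and $\phi_t\le0$ at every other integer. Every coefficient of $\phi_t$ is at most $1/2$ in absolute value. Since $\sum_{j\ge1}4^{-j}(j^2-1)=11/27$, we have
$$\sum_{t'=t}^Ta_{t'}\phi_{t'}(t)\ge\tfrac{16}{27}\,4^{-t}a_t\qquad\text{whenever }a_t\ge a_{t+1}\ge\dots\ge a_T\ge0.\tag{5}$$

### 6.1. Example: Repairs Which Reverse an Inequality

*Proof of Theorem 2(c).* Put $s=\lfloor n/3\rfloor$ and $T=\min(k,\lfloor s/2\rfloor)$. The variables are the coefficients of polynomials $P_1,\dots,P_s$ of degree at most two. The constraints are
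$$P_r\in\operatorname{conv}\{0,\phi_1,\dots,\phi_T\},\qquad\sum_rP_r=\sum_t\phi_t,\qquad P_r(t)\le0\quad\text{for all }r,t.$$
Choose distinct $r_1,\dots,r_T$ uniformly at random. The errors are the constraints $P_{r_t}(t)\le0$, and their repairs are $P_{r_t}(t)\ge4^{-t}$. The repaired model is satisfied by $P_{r_t}=\phi_t$, with all other $P_r=0$.

The repair at stage $t$ forces $P_{r_t}=\phi_t$. Suppose that $t$ is the first stage whose error is unrepaired. Subtract the polynomials fixed by the earlier stages from the equation, and evaluate at $t$. The left side is nonpositive, and the right side is positive by (5). Hence all $T$ errors must be found.

Given the errors of the other stages, $r_t$ is uniform over more than $s/2$ values. Stage $t$ therefore needs at least $s/4$ inspections in expectation. The total is $\Omega(nk)$. ■

### 6.2. Example: Repairs by Deletion

In the last example each repair fixed a polynomial, which exposed the next stage. A deletion cannot do this, so the constraints which fix the polynomials must be in the model from the start. They would give away the positions of the errors if they were easy to find. We hide them at an *address* which can be learned only by doing the work of the stage. This is the cheat sheet device of Aaronson, Ben-David and Kothari,[1] and the arrangement of columns and pointers follows Göös, Pitassi and Watson.[12]

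There are $G$ *grids*, indexed by $i$. Each grid has $4T$ *columns*, indexed by $j$. Each column has $s=2^b\ge2T$ *slots*, indexed by $r\in\{0,1\}^b$. The variables are:

i. a polynomial $P_{ijr}$ of degree at most two for each slot;

ii. a number $a_{ijt}$ for each column and stage, with the convention $a_{ij0}=1$;

iii. a *pointer* $\pi_{ijt}\in\mathbb R^b$ for each column and stage.

There are $12GTs+4GT^2(b+1)$ variables in all. For a 0–1 vector $z$ let
$$\operatorname{dist}(y,z)=\sum_{q:\,z_q=0}y_q+\sum_{q:\,z_q=1}(1-y_q),$$
which is affine in $y$. Let $A_t$ be the vector with components
$$A_{ti}=\sum_{j\text{ odd}}(a_{i,j,t-1}-a_{ijt}),\qquad i=1,\dots,G.$$
The constraints, for all values of the indices, are as follows.

1. $0\le a_{ijt}\le a_{i,j,t-1}$, $\ \sum_ja_{ijt}=4T-t$, and $\pi_{ijt}\in[0,1]^b$.
2. $\sum_rP_{ijr}=\sum_ta_{ijt}\phi_t$.
3. Each coefficient of $P_{ijr}-\phi_t$ is at most $1-a_{ijt}+\operatorname{dist}(\pi_{ijt},r)$ in absolute value.
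4. *Test constraints of stage $t$:* $P_{ijr}(t)\le0$.
5. *Address constraints of stage $t$:* for each address $\alpha\in\{0,1\}^G$, position $q\le b$ and bit $\epsilon$,
$$\operatorname{dist}\big((\pi_{ijt})_q,\epsilon\big)\le\operatorname{dist}(A_t,\alpha).$$

The model is fixed, and only the errors are random. In each grid choose distinct columns $c_{i1},\dots,c_{iT}$. In each column choose distinct slots $r_{ij1},\dots,r_{ijT}$. All of these sequences are uniform and independent. The *true address* of stage $t$ is $\alpha_t=(c_{it}\bmod2)_{i\le G}$.

The errors of stage $t$ are:

- the test constraints with $r=r_{ijt}$ and $j\ne c_{it}$;
- the address constraints with $\alpha=\alpha_t$ and $\epsilon\ne(r_{ijt})_q$.

There are at most $4GT^2(b+1)$ errors in all, and each is repaired by deletion.

### 6.3. Theorems and Discussion

LEMMA 9. *The correct constraints are feasible, and they imply $\pi_{ijt}=r_{ijt}$ for all $i,j,t$.*

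*Proof.* Put $a_{ijt}=0$ if $j\in\{c_{i1},\dots,c_{it}\}$, and $a_{ijt}=1$ otherwise. Put $\pi_{ijt}=r_{ijt}$. Put $P_{ijr}=\phi_t$ if $r=r_{ijt}$ and $a_{ijt}=1$, and let all other polynomials be zero.

Constraints 1 and 2 hold. In constraint 3, either both sides vanish or the right side is at least 1. A test constraint of stage $t$ is violated only if its polynomial is $\phi_t$, and it is then an error. Finally $A_t=\alpha_t$, so the violated address constraints are exactly the erroneous ones. This proves feasibility.

Now take any solution of the correct constraints. Suppose that the numbers $a$ and the pointers have the values above for all stages before $t$. Fix $i$, and let $j=c_{it}$. For $t'<t$ we have $a_{ijt'}=1$, so constraint 3 forces the polynomial in slot $r_{ijt'}$ to equal $\phi_{t'}$. These slots are distinct. Subtract their polynomials from constraint 2 and evaluate at $t$.

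All test constraints of stage $t$ in this column are correct, so the left side is nonpositive. By (5), $a_{ijt}=0$. Constraint 1 now determines all of the numbers $a$ of stage $t$, and hence $A_t=\alpha_t$. The correct constraints at this address force every pointer of stage $t$ to take its stated value. The lemma follows by induction. ■

Each erroneous address constraint thus contradicts the correct constraints on its own. To restore feasibility, an algorithm must inspect a constraint at the true address of every stage.

Fix $t$, and condition on the choices $c_{it'}$ and $r_{ijt'}$ for all $t'\neq t$. This determines the status of every constraint outside stage $t$. The remaining choices are independent. Each $c_{it}$ is uniform over $3T+1$ columns, of which at most $2T$ have either parity. Each $r_{ijt}$ is uniform over $s'=s-T+1\ge s/2$ slots. Put
$$Q=\lfloor(3T+1)s'/48\rfloor .$$

LEMMA 10. *Under this conditioning, a strategy which inspects at most $Q$ test constraints of stage $t$, and no address constraints of that stage, guesses $\alpha_t$ with probability at most $(3/4)^G$.*

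*Proof.* First consider a single grid $i$. Compare the true experiment with one in which column $c_{it}$ also has an erroneous test constraint, at its own chosen slot. In the second experiment the answers are independent of $c_{it}$, so its parity is guessed with probability at most $2T/(3T+1)<2/3$.

In that experiment, an inspection in a column which has had fewer than $s'/2$ inspections finds a new error with probability at most $2/s'$. At most $2Q/s'$ columns receive $s'/2$ inspections or more. The expected number of errors found is therefore at most $4Q/s'$.

The two experiments differ only if the added error is found. By independence, this has probability at most $4Q/(s'(3T+1))\le1/12$. The true success probability for one grid is thus at most $3/4$.

For all of the grids together we use the product argument of Nisan, Rudich and Saks.[15] Allow $Q$ inspections in each grid. Let $\gamma_i$ be the best attainable probability of guessing the $i$th bit, given the answers so far in grid $i$ and its remaining allowance. The grids are independent given the answers. An inspection in grid $i$ cannot increase the expectation of $\gamma_i$, and it leaves the other factors unchanged. Hence $\prod_i\gamma_i$ is a supermartingale. It starts at no more than $(3/4)^G$, and at the end it bounds the conditional probability of a correct guess. ■

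*Proof of Theorem 2(b).* Put
$$G=\lceil\log_{4/3}2n\rceil,\qquad T=\Big\lfloor\sqrt{k\big/\big(8G(1+\log_2n)\big)}\Big\rfloor .$$
If $T=0$ then $k=O(\log^2n)$. A single *IIS* of $n+1$ constraints with one random error needs $\Omega(n)$ inspections, which is enough.

Otherwise let $s=2^b$ be the largest power of two not exceeding $n/(24GT)$. For large $n$ we have $s>n/(48GT)\ge2T$. Also $4GT^2(b+1)\le k/2\le n/2$. There are thus at most $k$ errors and at most $n$ variables, and we add unused variables as needed. Since $2^G$ is polynomial in $n$, so is the encoding length of the model.

Fix the random choices of the algorithm, fix $t$, and condition as above. Simulate the algorithm for up to $Q$ inspections of stage $t$, answering that every address constraint of that stage is correct. The simulation agrees with the real run until the true address is first inspected.

Each stage-$t$ address inspected in the simulation is a guess of the kind treated in Lemma 10. Since $Q\le n$, the true address is reached within $Q$ inspections of stage $t$ with probability at most $Q(3/4)^G\le1/2$. The expected number of inspections of stage $t$ is therefore at least $(Q+1)/2\ge Ts/64$.

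The stages have disjoint sets of test and address constraints. Removing the conditioning and summing over $t$ gives at least
$$\frac{T^2s}{64}=\Omega\Big(\frac{nT}{G}\Big)=\Omega\Big(\frac{n\sqrt k}{\log^2n}\Big)$$
inspections in expectation. ■

## 7. Conclusions and Future Research

When a model has $k\le n$ errors and repairs are relaxing, the worst-case expected number of inspections needed to restore feasibility is $n\sqrt k$, up to logarithmic factors. It does not grow with the number of constraints or the size of the coefficients. If repairs may introduce new restrictions, inspecting one *IIS* at a time is already optimal in the worst case, up to a constant factor.

These results give one answer to the question in [6] about very large *IIS*s. Several large *IIS*s in the same variables cannot be unrelated, and the modeller's effort can be shared among them. For a single *IIS* with a single error, no such saving is possible.

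The main open problem is computational. Can the bound of Theorem 2(a) be attained in polynomial time? A polynomial version of batch filtering would be useful by itself, since the existing filters can supply its input.

Our bounds do not match when $k$ is much larger than $n$, and the logarithmic factors are unlikely to be best possible. The examples of Section 6 also use coefficients of widely different magnitudes, so smaller bounds may hold for well scaled models and for networks.
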